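# Dry Friction in the Min-Min Relaxation of Dielectric Boundaries, and a Convergent Primal–Dual Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Legendre-transformed Poisson–Boltzmann functional turns the search for an equilibrium dielectric boundary into a joint minimization over the boundary and the electric displacement. This suggests that, with inexact field solves, a min-min iteration should be more reliable than the classical max-min iteration. We study this question without symmetry, for the penalized functional with smooth data and for boundaries near a smooth surface.

We first use implicit curvature steps and a model solver that removes a fixed fraction of the field error. The force is read at the new boundary, or at the old one if that fraction tends to zero. As the lag of the solver vanishes, the limits of the min-min iteration solve, for a short time, a curvature flow with an explicit dry friction, rather than the gradient flow of the energy.

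We then treat min-min iterations that decrease the joint energy, hold the displacement fixed in space while the boundary moves, and use gradient or (in the linear case) conjugate gradient field steps. Suppose such an iteration starts from an accurate field and a smooth perturbation of size $\delta$ of a local minimizer, and stays $C^{1,1/4}$-close to that minimizer. Where the tangential field does not vanish, $N$ updates move the boundary by $O(\delta^2+\delta\sqrt{Ne})$ in $L^1$, where $e$ is the discretization error of the energy.

Finally, with the model solver, we show that the max-min iteration with the force read at the new boundary cannot converge to a boundary that carries flux. A scheme mixing the two formulations converges geometrically to every linearly stable equilibrium, from nearby data, once the lag is small.

**Key words and phrases:** Poisson–Boltzmann theory, Legendre transform, dielectric boundary, alternating minimization, mean curvature flow, dry friction.

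## 1 Introduction

In variational implicit-solvent models [13, 27], a solute occupies a region $E$ of a container $\Omega\subset\mathbb R^3$. Its boundary $\Gamma=\partial E$, the dielectric boundary, is found by minimizing a sum of surface and electrostatic energies. With unit surface tension, the simplest such energy is

$$G[E]=P(E)+E_{\rm ele}[E],\tag{1.1}$$

where $P(E)$ is the perimeter. In the Poisson–Boltzmann (PB) theory, $E_{\rm ele}[E]$ is the maximum of a concave functional $I_E$ of the potential $\phi$. Following Maggs [24], Ciotti and Li [8] showed that it is also the minimum of a convex functional $J_E$ of the displacement $D$, the Legendre-transformed Poisson–Boltzmann (LTPB) functional. We use the penalized forms introduced by Huang and Li [16]:

$$I_E[\phi]=\int_\Omega\Big[-\frac{\varepsilon_E}{2}|\nabla\phi|^2+f\phi-b_E(\phi)\Big]dx,\qquad \phi=g\ \text{ on }\partial\Omega,\tag{1.2}$$

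$$J_E[D]=\int_\Omega\Big[\frac{|D|^2}{2\varepsilon_E}+b_E^*(f-\nabla\cdot D)\Big]dx+\int_{\partial\Omega}g\,D\cdot n\,dS.\tag{1.3}$$

Here $\varepsilon_E=\varepsilon_-$ and $b_E(s)=\mu s^2/2$ in $E$, while $\varepsilon_E=\varepsilon_+$ and $b_E=B$ outside $E$. The function $f$ is the fixed charge density, $B$ describes the ions, $\mu>0$ is the penalty parameter, and the star denotes the Legendre transform.

Solving for the field after every move of the boundary is expensive, so one would like to keep the previous field and improve it only slightly. With $I_E$ this gives a max-min iteration, and with $J_E$ a min-min iteration. Huang and Li [16] asked whether the second is the more stable and efficient one. Their tests on a spherical system mostly favored it. Pujos and Maggs [26] had reached a similar conclusion for a spherically symmetric polyelectrolyte model, and a min-min reformulation has recently been proposed for liquid crystals [11].

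In this work we show that, away from spherical symmetry, the min-min iteration has a defect that small steps do not remove. The tangential part of $D$ jumps across $\Gamma$. A stored field does not move with the boundary, so an advancing boundary meets the value of $D$ that belongs to the phase it invades. Converting this value to the other one dissipates an energy proportional to the swept volume, however slow the motion. This is dry friction. Near an equilibrium the available energy is quadratic in the distance to it, so friction prevails.

We prove the following results for smooth data and for boundaries near a smooth surface of arbitrary shape. In (1), (3) and (4), the curvature is treated implicitly with step size $\alpha$, and each field update removes a fraction $\theta\in(0,1]$ of the error. We call $\tau=\alpha/\theta$ the lag.

1. **The small-step limit (Theorem 3.2).** Let the force be read at the new boundary, or at the old boundary with $\theta\to0$. As $\tau\to0$, subsequences of min-min iterates converge, for a short time, to strong solutions of
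$$V=[-H-F-R_+]_+-[H+F-R_-]_+ .\tag{1.4}$$
Here $[a]_+=\max(a,0)$, $V$ is the normal velocity, and $H+F$ is the first variation of $G$. The thresholds $R_\pm\ge0$ are explicit, and their sum is positive wherever the tangential field is nonzero. The gradient flow of $G$ is the case $R_\pm=0$.

2. **A lower bound for descent methods (Theorems 4.2 and 4.3).** Allow any boundary update that decreases $P(E)+J_E[D]$ at fixed $D$. Allow any number of relaxation, gradient or (for quadratic $B$) conjugate gradient steps in $D$. Start from an accurate field and a smooth perturbation of size $\delta$ of a local minimizer, and assume that the boundaries stay $C^{1,1/4}$-close to it. Halving the error on a patch with nonzero tangential field then takes at least $c/e$ boundary updates, where $e$ is the discretization error of the energy. Without discretization it is impossible. For alternating minimization near a strict local minimizer, we also prove the closeness assumption.

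3. **Max-min (Proposition 4.4).** If the force is read at the new boundary, the max-min iterates cannot converge in $C^{1,1/4}$ to a boundary on which the normal displacement is not identically zero.

4. **A remedy (Theorems 3.2 and 4.5).** Take the normal displacement from the LTPB iterate, and the potential and its tangential gradient from the PB iterate. The small-step limits of this scheme solve the gradient flow. For small lag, it converges geometrically to any linearly stable equilibrium from nearby data.

It is known in shape optimization that, on a mesh that does not resolve an interface, the derivative of the discrete energy differs from the continuous shape derivative; see Allaire, Dapogny, Delgado and Michailidis [2] and Gangl and Gfrerer [14, 15]. This is the earlier observation closest to ours. Alternating minimization can also stall in finite dimensions when constraints couple the variables, and [4] derives limit laws in that setting. Interfaces with postulated dry friction are studied in [9], and pinning by a lattice in [7]. In (1.4) the friction is produced by the algorithm alone, with no constraint or lattice.

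The results have limits. Removing a fixed fraction of the error is an idealization of an inexact solver, and only (2) covers the actual gradient and conjugate gradient methods. If the field is solved exactly and the correct traces are read on the old boundary, the two formulations coincide and there is no friction. We do not treat fields transported with the boundary, changes of topology, or uniqueness for (1.4).

Section 2 defines the schemes and states uniform estimates for them. Section 3 identifies their small-step limits. Section 4 compares them near an equilibrium. The uniform estimates are proved in the Appendix.

## 2 Relaxation Schemes with Inexact Field Solves

### 2.1 A brief review of the theory

Let $\Omega$ be a smooth bounded domain, $f,g\in C^\infty(\overline\Omega)$, and $\mu>0$. Let $\varepsilon_\pm$ be distinct positive constants, the larger of which is $\varepsilon_{\max}$. Let $B\in C^\infty(\mathbb R)$ satisfy $B''>0$, $B(0)=B'(0)=0$ and $B'(\pm\infty)=\pm\infty$. Both $s^2/2$ and $\cosh s-1$ qualify.

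For measurable $E\subset\Omega$, admissible $\phi$, $D\in H(\operatorname{div},\Omega)$ and $\rho=f-\nabla\cdot D$, integration by parts gives

$$J_E[D]-I_E[\phi]=\int_\Omega\Big[\frac{|D+\varepsilon_E\nabla\phi|^2}{2\varepsilon_E}+b_E(\phi)+b_E^*(\rho)-\rho\phi\Big]dx .$$

The functional $I_E$ has a unique maximizer $\phi_E$, which is bounded. The right side vanishes for $\phi=\phi_E$, $D=D_E:=-\varepsilon_E\nabla\phi_E$ and $\rho=\rho_E:=b_E'(\phi_E)$. This is the duality $E_{\rm ele}[E]=\max I_E=\min J_E$ of [8, 16]. It also shows that

$$\|D-D_E\|_{L^2}^2\le2\varepsilon_{\max}\big(J_E[D]-\min J_E\big).\tag{2.1}$$

We call $U_E=(D_E,\rho_E,\phi_E,\nabla\phi_E)$ the *equilibrium state* of $E$. A general state is written $U=(D,\rho,\phi,\xi)$.

Let $\Gamma=\partial E$ be regular, with outer normal $\nu$. Let $H$ be the sum of its principal curvatures, positive for a ball. The potential $\phi$, its tangential gradient $p$, and the flux $q=D_E\cdot\nu$ are continuous across $\Gamma$. The outer and inner traces $U^\pm$ of $U_E$ are given by

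$$D^\pm=q\nu-\varepsilon_\pm p,\qquad \xi^\pm=p-\frac{q}{\varepsilon_\pm}\nu,\qquad\rho^+=B'(\phi),\qquad\rho^-=\mu\phi .\tag{2.2}$$

On $\Gamma$ itself we set $U_E=U^+$. Put

$$c_n=\frac12\Big(\frac1{\varepsilon_-}-\frac1{\varepsilon_+}\Big),\qquad c_t=\frac{\varepsilon_+-\varepsilon_-}{2}=\varepsilon_+\varepsilon_-c_n,\qquad\beta(s)=B(s)-\frac{\mu s^2}2 .$$

For a smooth family of boundaries with outward normal velocity $V$, the formula for the boundary force ([19, 20], and [16, §4.1] for the penalized form) reads

$$\frac{d}{dt}G=\int_\Gamma(H+F)V\,dS,\qquad F=c_nq^2+c_t|p|^2+\beta(\phi).\tag{2.3}$$

We now fix a smooth closed surface $S=\partial E_S$, with $\overline{E_S}\subset\Omega$ and outer normal $n$. Constants may depend on $S$ and on the data. We write $(y,z)$ for the point $y+zn(y)$, where $y\in S$. For small $u:S\to\mathbb R$, let $E(u)$ be the open set bounded by $\Gamma(u)=\{(y,u(y))\}$. We regard the corresponding $\nu_u$, $H_u$, $F_u$ and $U_u^\pm$ as functions on $S$. We set

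$$\|u\|=\|u\|_{C^{1,1/4}(S)},\qquad\mathcal N_\eta=\{u:\|u\|\le\eta\}.$$

**Lemma 2.1.** *There is $\eta_0>0$ such that, on $\mathcal N_{\eta_0}$, the states $U_{E(u)}$ are uniformly bounded, $G[E(u)]$ is continuous, and $u\mapsto U^\pm_u\in C^{1/4}(S)$ is continuously differentiable. Moreover, let $u,u'\in\mathcal N_{\eta_0}$, $y\in S$, $x\in\Omega$, and $\ell=|x-(y,u(y))|+\|u'-u\|$. Then*

$$|U_{E(u')}(x)-U_u^\pm(y)|\le C\big(\ell+\|u'\|\,\ell^{1/4}\big),\tag{2.4}$$

*with the sign $-$ if $x\in E(u')$ and $+$ otherwise. If $x\in\Gamma(u')$, the same bound holds for the difference between $\nu_u(y)$ and the normal of $\Gamma(u')$ at $x$.*

### 2.2 The schemes

Fix $\alpha>0$ and $\theta\in(0,1]$, and let $\tau=\alpha/\theta$. Note that $\alpha\le\tau$. Let $d_k$ be the signed distance to $\Gamma_k=\partial E_k$, negative in $E_k$.

**The relaxation scheme.** Start with $E_0=E(u_0)$ and $U_0=U_{E_0}$. Given $E_k$ and the stored state $U_k$:

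- Compute a force density $w_k$ from $U_k$, as specified below.
- Let $E_{k+1}$ be any minimizer, among subsets of $\Omega$, of
$$P(E)+\int_E\Big(\frac{d_k}{\alpha}+w_k\Big)dx .\tag{2.5}$$
- Set $U_{k+1}=(1-\theta)U_k+\theta U_{E_{k+1}}$.

The second step is the implicit curvature step of Almgren, Taylor and Wang [3] and Luckhaus and Sturzenhecker [21]. In the third, $\theta=1$ is an exact solve, and small $\theta$ models a few inner iterations. Setting $E_k=E_0$ for $k<0$, we have

$$U_k=\sum_{i\ge0}\theta(1-\theta)^i\,U_{E_{k-i}} .\tag{2.6}$$

The density $w_k$ is determined by a *rule* and a *reading*. Write $a_T=a-(a\cdot\nu)\nu$, and fix a number $\hat\varepsilon$ between $\varepsilon_-$ and $\varepsilon_+$, endpoints included. The four rules are

$$\begin{aligned}
\mathcal F_{\rm J}(U,\nu)&=c_n|D|^2+\rho^2/(2\mu)-B^*(\rho),\\
\mathcal F_{\rm LT}(U,\nu)&=c_n(D\cdot\nu)^2+c_t|D_T|^2/\hat\varepsilon^2+\beta(\phi),\\
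\mathcal F_{\rm PB}(U,\nu)&=c_n\hat\varepsilon^2(\xi\cdot\nu)^2+c_t|\xi_T|^2+\beta(\phi),\\
\mathcal F_{\rm M}(U,\nu)&=c_n(D\cdot\nu)^2+c_t|\xi_T|^2+\beta(\phi).
\end{aligned}$$

Let $\pi_k(x)$ be a Borel choice of a point of $\Gamma_k$ nearest to $x$, and let $\nu_k(x)$ be the normal there. The *local reading* is $w_k(x)=\mathcal F(U_k(x),\nu_k(x))$. In (2.5) it evaluates the stored field at the new boundary. The *trace reading* replaces $U_k(x)$ by the limit of $U_k$ at $\pi_k(x)$ along the normal, from either side. It evaluates the stored field at the old boundary.

Rules J and LT are the min-min rules. Rule J with the local reading is alternating minimization, since (2.5) then equals, up to a constant,

$$P(E)+J_E[D_k]+\frac1\alpha\int_{E\triangle E_k}|d_k|\,dx .\tag{2.7}$$

Rule LT is the formula for the force in terms of $D$ from [16, §4.1]. That formula divides by the permittivity on $\Gamma$, for which a value $\hat\varepsilon$ must be chosen. We take its ionic terms from the stored potential, so that they contribute no error in the limit. Rule PB is the corresponding max-min rule. For $\hat\varepsilon^2=\varepsilon_+\varepsilon_-$ and the local reading, it gives (2.7) with $I_E[\phi_k]$ in place of $J_E[D_k]$. Rule M is the mixed rule.

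### 2.3 Uniform regularity of the iterates

Let $\mathbb W(a,b)=W^{1,10}(a,b;L^{10}(S))\cap L^{10}(a,b;W^{2,10}(S))$. When $E_k=E(u_k)$, let $\hat u$ be the piecewise linear function of time with $\hat u(k\alpha)=u_k$.

**Lemma 2.2.** *For every small $\eta\le\eta_0/2$ there are $\alpha_0,C,\gamma>0$ with the following properties, for any rule, reading and $\theta$. Let $\alpha\le\alpha_0$ and $\|u_0\|_{C^2}\le1$. Suppose that $E_k=E(u_k)$ with $u_k\in\mathcal N_\eta$ for all $k<N$. Then $E_N=E(u_N)$ with $u_N\in W^{2,10}(S)\cap\mathcal N_{2\eta}$, and the following hold.*

(1) *For $0\le k<N$,*

$$m_k\frac{u_{k+1}-u_k}{\alpha}+H_{u_{k+1}}+\tilde w_k=0\quad\text{a.e. on }S.\tag{2.8}$$

*Here $m_k-\nu_{u_k}\cdot n\to0$ uniformly as $\alpha\to0$, and $\tilde w_k(y)$ lies between the lower and upper limits of $w_k(y,z)$ as $z\to u_{k+1}(y)$.*

(2) *For $0\le k\le N$, let $Q_k$ be the maximum of $\|u_j\|_{C^1}+\|H_S+\tilde w_{j-1}\|_{L^\infty}$ over $0\le(k-j)\alpha\le4$, where this quantity is replaced by $\|u_0\|_{C^2}$ when $j\le0$. Then $Q_k\le C$, and*

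$$\|\hat u\|_{\mathbb W(k\alpha-1,k\alpha)}+\|u_k\|_{C^{1,1/2}}\le CQ_k,\qquad\|u_k-u_j\|\le CQ_k\,((k-j)\alpha)^\gamma\tag{2.9}$$

*for $0\le(k-j)\alpha\le1$.*

By induction, there is $T_0>0$ such that, if also $\|u_0\|\le\eta/2$, the iterates remain in $\mathcal N_\eta$ for $k\alpha\le T_0$. Any smooth initial boundary is covered by taking it as $S$, with $u_0=0$.

## 3 The Small-Step Limit

### 3.1 The force felt by a moving boundary

For a given rule and boundary, put $w^\pm=\mathcal F(U^\pm,\nu)$.

**Lemma 3.1.** *For the rules J, LT and M, the function $s\mapsto\mathcal F((1-s)U^++sU^-,\nu)$ is nonincreasing on $[0,1]$. Moreover, $w^+=F+R_+$ and $w^-=F-R_-$, where $R_\pm\ge0$ are given by*

$$\begin{aligned}
\text{J:}\quad&R_+=\frac{(\varepsilon_+-\varepsilon_-)^2}{2\varepsilon_-}|p|^2+\frac{(B'(\phi)-\mu\phi)^2}{2\mu},\\
&R_-=\frac{(\varepsilon_+-\varepsilon_-)^2}{2\varepsilon_+}|p|^2+B(\phi)+B^*(\mu\phi)-\mu\phi^2;\\
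\text{LT:}\quad&R_+=c_t\Big(\frac{\varepsilon_+^2}{\hat\varepsilon^2}-1\Big)|p|^2,\qquad R_-=c_t\Big(1-\frac{\varepsilon_-^2}{\hat\varepsilon^2}\Big)|p|^2;\\
\text{M:}\quad&R_+=R_-=0 .
\end{aligned}$$

*For the rule PB, $w^+-w^-=-2c_n^2\hat\varepsilon^2(\varepsilon_+^{-1}+\varepsilon_-^{-1})q^2$.*

*Proof.* By (2.2), the quantities $D\cdot\nu=q$, $\xi_T=p$ and $\phi$ are constant on the segment, while $D_T=-((1-s)\varepsilon_++s\varepsilon_-)p$. Both $c_n$ and $c_t$ have the sign of $\varepsilon_+-\varepsilon_-$. Hence $c_n|D_T|^2$ and $c_t|D_T|^2$ are nonincreasing in $s$.

The derivative of $\rho^2/(2\mu)-B^*(\rho)$ in $\rho$ is $(\rho/\mu-\phi)+(\phi-B^{*\prime}(\rho))$. For $\rho$ between $\rho^-$ and $\rho^+$, both brackets have the sign of $\rho^+-\rho^-$. So this term is nonincreasing in $s$ as well.

The formulas follow by substituting (2.2) and using $B^*(B'(\phi))=\phi B'(\phi)-B(\phi)$. For rule J, Young's inequality gives $R_-\ge0$. □

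### 3.2 Convergence to a flow with dry friction

**Theorem 3.2.** *Let $\eta$ be as in Lemma 2.2, $\|u_0\|_{C^2}\le1$ and $\|u_0\|\le\eta/2$. Consider a sequence of runs of the scheme with the rule J, LT or M, along which $\tau\to0$. If the trace reading is used with J or LT, assume also that $\theta\to0$. Let $T>0$ be such that $u_k\in\mathcal N_\eta$ for $k\alpha\le T$ in all the runs; one may take $T=T_0$.*

*Then a subsequence of the interpolants $\hat u$ converges in $C([0,T];C^{1,1/4}(S))$. Every such limit $u$ belongs to $\mathbb W(0,T)$, and its normal velocity $V=(\nu_u\cdot n)u_t$ satisfies*

$$V=[-H-F-R_+]_+-[H+F-R_-]_+\quad\text{a.e. on }S\times(0,T),\tag{3.1}$$

*with $R_\pm$ as in Lemma 3.1.*

*Proof.* Compactness and $u\in\mathbb W(0,T)$ follow from (2.9). To identify the equation we use test functions, as in [5]. The additional point is that a boundary touching an advancing test surface is at a place it has not recently occupied.

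*Step 1. Discrete contact points.* Let $\varphi$ be $C^2$ in $y$ and $C^1$ in $t$. Suppose that $u-\varphi$ has a strict local maximum, equal to zero, at $(y_0,t_0)$ with $0<t_0<T$. Let $V_\varphi$ and $H_\varphi$ be the normal velocity and the curvature of $\Gamma(\varphi)$ at this point. Let $U^\pm$, $\nu$ and $w^\pm$ be the values for $u(t_0)$ at $y_0$. We claim that

$$V_\varphi+H_\varphi+w^-\le0,\qquad\text{and}\qquad V_\varphi+H_\varphi+w^+\le0\ \text{ if }V_\varphi>0.\tag{3.2}$$

By uniform convergence there are $y_\alpha\to y_0$, indices $k$ with $k\alpha\to t_0$, and numbers $c_\alpha\to0$ such that

$$u_j(y)\le\varphi(y,j\alpha)+c_\alpha\tag{3.3}$$

for $(y,j\alpha)$ in a fixed neighborhood of $(y_0,t_0)$, with equality at $y=y_\alpha$, $j=k+1$. In particular,

$$\frac{(u_{k+1}-u_k)(y_\alpha)}{\alpha}\ge\varphi_t(y_0,t_0)+o(1).$$

We use Bony's maximum principle [6]. It states that if $v\in W^{2,r}$, with $r$ larger than the dimension, has a local maximum at a point, and $(a^{ij})$ is bounded and nonnegative definite, then the essential lower limit of $a^{ij}\partial_{ij}v$ at that point is nonpositive. Apply it to $v=u_{k+1}-\varphi(\cdot,(k+1)\alpha)$. We find $y'$ with $|y'-y_\alpha|\le\alpha^2$ at which Lemma 2.2(1) holds and $H_{u_{k+1}}(y')\ge H_\varphi+o(1)$. The $u_j$ are uniformly Lipschitz, so

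$$V_\varphi+o(1)\le m_k\frac{u_{k+1}-u_k}{\alpha}(y')\le-H_\varphi-\tilde w_k(y')+o(1).\tag{3.4}$$

Since $\tilde w_k$ is bounded, this also gives $|u_{k+1}-u_k|(y')\le C\alpha$.

*Step 2. The stored state at a contact point.* Let $x=(y',z)$ with $|z-u_{k+1}(y')|\le\alpha^2$. Let $x'$ be the point at which $U_k$ is read to compute $w_k(x)$. The distance $\varrho$ from $x'$ to $(y_\alpha,u_{k+1}(y_\alpha))$ is at most $C\alpha^2$ for the local reading, and at most $C\alpha$ for the trace reading.

Call an index $j\le k$ *recent* if $(k-j)\alpha\le\sqrt\tau$. In (2.6) the other indices have total weight at most $e^{-1/\sqrt\tau}=o(1)$. For recent $j$ we have $\|u_j-u(t_0)\|=o(1)$ uniformly. Hence, by (2.4),

$$w_k(x)=\mathcal F\big((1-s)U^++sU^-,\nu\big)+o(1),\tag{3.5}$$

where $s\in[0,1]$ is at most the total weight of the recent indices with $x'\in\overline{E_j}$. Lemma 3.1 gives $\tilde w_k(y')\ge w^-+o(1)$. With (3.4), this is the first inequality in (3.2).

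Now let $V_\varphi>0$, so that $\varphi_t\ge c>0$ near $(y_0,t_0)$. Write $x'=(y'',z'')$. The equality case in (3.3) gives

$$z''\ge\varphi(y'',(k+1)\alpha)+c_\alpha-C\varrho .$$

For recent $j$, the inequality (3.3) gives

$$u_j(y'')\le\varphi(y'',(k+1)\alpha)+c_\alpha-c(k+1-j)\alpha .$$

Thus $x'\in\overline{E_j}$ is possible only if $c(k+1-j)\alpha\le C\varrho$. For the local reading no index qualifies, so $s=0$. For the trace reading a bounded number of indices qualify, so $s\le C\theta\to0$. For rule M the value of $s$ is irrelevant. In every case (3.5) gives $\tilde w_k(y')=w^++o(1)$, and (3.2) is proved.

*Step 3. The equation.* Let $\Xi(h)=[-h-w^+]_+-[h+w^-]_+$. If $V_\varphi>0$, then (3.2) and $w^-\le w^+$ give $V_\varphi\le-H_\varphi-w^+=\Xi(H_\varphi)$. If $V_\varphi\le0$, then (3.2) gives $V_\varphi\le-[H_\varphi+w^-]_+\le\Xi(H_\varphi)$. Exchanging the inside and the outside, we obtain $V_\varphi\ge\Xi(H_\varphi)$ at strict local minima of $u-\varphi$.

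A function in $\mathbb W(0,T)$ has, at almost every point, a Taylor expansion of second order in $y$ and first order in $t$. Its coefficients are the weak derivatives, and its remainder is $o(|y-y_0|^2+|t-t_0|)$; see [10]. At such a point $u$ is touched strictly from above and from below by test functions with the same expansion. Hence $V=\Xi(H)$ almost everywhere, which is (3.1). □

**Corollary 3.3.** *Every limit in Theorem 3.2 satisfies*

$$G[E(u(t))]+\int_0^t\!\!\int_{\Gamma(u(s))}\big(V^2+R_+[V]_++R_-[-V]_+\big)\,dS\,ds=G[E_0].\tag{3.6}$$

*Proof.* Approximate $u$ in $\mathbb W(0,T)$ by smooth functions. They also converge in $C([0,T];C^{1,1/4})$. By Lemma 2.1, the time integral of (2.3) passes to the limit. By (3.1), $(H+F)V=-V^2-R_+[V]_+-R_-[-V]_+$. □

For rule M, (3.1) is the gradient flow $V=-H-F$. For the min-min rules, the boundary is at rest wherever $-R_+\le H+F\le R_-$.

Suppose that $R_+>0$ and $H+F<0$ at some point of $\Gamma_0$. Then no limit solves the gradient flow. Otherwise, the two laws together would force $H+F\ge0$ near that point for small $t$, and this inequality passes to $t=0$ in the sense of distributions. The case $R_->0$, $H+F>0$ is the same.

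The discrepancy can be large. If $\varepsilon_+=80\,\varepsilon_-$, rule J multiplies the tangential part of the force by $80$ in outward motion and by $1/80$ in inward motion. In a radially symmetric problem, on the other hand, $p=0$ and rule LT has no friction. Spherical tests therefore cannot detect the tangential effect.

## 4 Comparison of the Schemes near an Equilibrium

### 4.1 A lower bound for min-min descent

We now drop the particular boundary update and the model solver. Let $X$ be either $H(\operatorname{div},\Omega)$ or a finite-dimensional subspace of it, such as a finite element space. Put $\mathcal E_E[D]=J_E[D]-\min_XJ_E$. Given $\kappa>0$, we call a step from $D$ to $D'$ in $X$ *admissible* for $E$ if

$$J_E[D]-J_E[D']\ge\kappa\,\|D'-D\|_{L^2}\,\mathcal E_E[D]^{1/2}.\tag{4.1}$$

This is a variant of the strong descent condition of [1].

**Lemma 4.1.** *The following steps are admissible, with $\kappa$ depending only on $\varepsilon_{\max}$ and, in* (2)*, on $c_0$.*

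(1) *Moving a fraction $\theta\in(0,1]$ of the way to the minimizer of $J_E$ in $X$.*

(2) *For $\dim X<\infty$, an $L^2$-gradient step $D'=D-t\nabla J_E[D]$ that decreases $J_E$ by at least $c_0t\|\nabla J_E[D]\|_{L^2}^2$.*

(3) *For $\dim X<\infty$ and quadratic $B$, any step of the conjugate gradient method for $J_E$ in the $L^2$ inner product.*

*Proof.* The functional $J_E$ is strongly convex in $L^2$ with modulus $1/\varepsilon_{\max}$. In (1), the decrease is therefore at least $\theta\mathcal E_E[D]$, and the step has length at most $\theta(2\varepsilon_{\max}\mathcal E_E[D])^{1/2}$. Strong convexity also gives

$$\|\nabla J_E[D]\|_{L^2}^2\ge2\mathcal E_E[D]/\varepsilon_{\max},\tag{4.2}$$

which proves (2).

For (3), let $x_i$ be the iterates and $r_i$ the mutually orthogonal residuals. Put $\Sigma=\sum_{i\le j}\|r_i\|_{L^2}^{-2}$. The $j$th search direction is $\|r_j\|_{L^2}^2\sum_{i\le j}r_i/\|r_i\|_{L^2}^2$, and has norm $\|r_j\|_{L^2}^2\Sigma^{1/2}$. If $t_j$ is the step size, the decrease of $J_E$ is

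$$\tfrac12t_j\|r_j\|_{L^2}^2=\tfrac12\|x_{j+1}-x_j\|_{L^2}\,\Sigma^{-1/2}.$$

Now $\Sigma^{-1/2}$ is the norm of the gradient at $\bar x=\Sigma^{-1}\sum_{i\le j}x_i/\|r_i\|_{L^2}^2$. Since $x_j$ minimizes $J_E$ on the affine hull of $x_0,\dots,x_j$, we have $\mathcal E_E[\bar x]\ge\mathcal E_E[x_j]$. It remains to apply (4.2) at $\bar x$. □

A *min-min descent in $\mathcal N_\eta$* is a sequence $(E_k,D_k)$ of finite energy, with $E_k=E(u_k)$, $u_k\in\mathcal N_\eta$ and $D_k\in X$, such that:

- $P(E_{k+1})+J_{E_{k+1}}[D_k]\le P(E_k)+J_{E_k}[D_k]$;
- $D_{k+1}$ is obtained from $D_k$ by finitely many steps that are admissible for $E_{k+1}$.

Its discretization error is $e=\sup_k(\min_XJ_{E_k}-E_{\rm ele}[E_k])$. Thus $e=0$ if $X=H(\operatorname{div},\Omega)$.

**Theorem 4.2.** *Let $A\subset S$ be a compact set on which the tangential gradient $p$ of $\phi_{E_S}$ does not vanish. For every small $\eta$ there is $C$, independent of $X$, such that every min-min descent in $\mathcal N_\eta$ satisfies, for all $N$,*

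$$\int_A|u_N-u_0|\,dS\le C\big(W+\sqrt{NeW}\big),\tag{4.3}$$

*where $W=P(E_0)+J_{E_0}[D_0]-\min\{G[E_0],G[E_N]\}$.*

*Proof.* At a swept point, $D$ has to travel between two separated values. We bound the cost of this passage from below, in the manner of Modica and Mortola [25].

On $Z=\{(y,z):y\in A,\ |z|\le\eta\}$ define

$$\Theta[D](y,z)=\frac{D(y,z)\cdot p(y)/|p(y)|^2+\varepsilon_+}{\varepsilon_+-\varepsilon_-}.$$

By (2.2), this expression is $0$ at the outer trace of $D_{E_S}$ and $1$ at the inner trace. By (2.4) with $u=0$, for small $\eta$ we have $|\Theta[D_E]-\chi_E|\le1/8$ on $Z$ whenever $E=E(u')$ with $u'\in\mathcal N_\eta$.

Let $\psi:\mathbb R\to[0,1]$ equal $0$ on $(-\infty,1/4]$, equal $1$ on $[3/4,\infty)$, and be linear in between. Put $\Psi[D]=\psi(\Theta[D])$. Then $\Psi[D]=\chi_E$ wherever $|\Theta[D]-\Theta[D_E]|\le1/8$. Consequently, pointwise on $Z$,

$$|\Psi[D]-\chi_E|\le C|D-D_E|^2,\tag{4.4}$$

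$$|\Psi[D']-\Psi[D]|\le C|D'-D|\,\big(|D-D_E|+|D'-D_E|\big).\tag{4.5}$$

The joint energy $P(E_k)+J_{E_k}[D_k]$ is nonincreasing and is at least $G[E_k]$. Hence $J_{E_k}[D_k]-\min J_{E_k}\le W$ for $k=0$ and for $k=N$. By (2.1) and (4.4),

$$\|\Psi[D_0]-\chi_{E_0}\|_{L^1(Z)}+\|\Psi[D_N]-\chi_{E_N}\|_{L^1(Z)}\le CW.\tag{4.6}$$

Also, the decreases $W_k=J_{E_{k+1}}[D_k]-J_{E_{k+1}}[D_{k+1}]$ satisfy $\sum_{k<N}W_k\le W$.

Consider one admissible step from $D$ to $D'$ for $E=E_{k+1}$. Write $\mathcal E\ge\mathcal E'$ for the two values of $\mathcal E_E$. By (2.1), both $D$ and $D'$ lie within $C(\sqrt{\mathcal E}+\sqrt e)$ of $D_E$ in $L^2$. By (4.1),

$$\kappa\|D'-D\|_{L^2}\sqrt{\mathcal E}\le\mathcal E-\mathcal E',\qquad\kappa\|D'-D\|_{L^2}\le2\big(\sqrt{\mathcal E}-\sqrt{\mathcal E'}\big).$$

The second inequality also holds when $\mathcal E=0$, because then $D'=D$. So (4.5) and the Cauchy–Schwarz inequality give

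$$\|\Psi[D']-\Psi[D]\|_{L^1(Z)}\le C(\mathcal E-\mathcal E')+C\sqrt e\,\big(\sqrt{\mathcal E}-\sqrt{\mathcal E'}\big).$$

Both terms telescope over the steps leading from $D_k$ to $D_{k+1}$. Since $\sqrt a-\sqrt b\le\sqrt{a-b}$ for $a\ge b\ge0$, we obtain

$$\|\Psi[D_{k+1}]-\Psi[D_k]\|_{L^1(Z)}\le C\big(W_k+\sqrt{eW_k}\big).$$

Sum over $k<N$ and add (4.6). This bounds $|(E_N\triangle E_0)\cap Z|$ by the right side of (4.3). That volume is at least $c\int_A|u_N-u_0|\,dS$. □

We call $S$ a *local minimizer* if $G[E(u)]\ge G[E_S]$ whenever $\|u\|$ is small. It is *strict* if equality holds only for $u=0$.

**Theorem 4.3.** *Let $S$ be a local minimizer, and let $A$ be as in Theorem 4.2. Let $u_0=\delta v$ with $v\in C^\infty(S)$. Take $\eta$ small, and then $\delta>0$ small. The following hold with constants independent of $\delta$, $N$, $t$ and $X$.*

(1) *Every min-min descent in $\mathcal N_\eta$ with $J_{E_0}[D_0]-E_{\rm ele}[E_0]\le\delta^2$ satisfies*

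$$\int_A|u_N-u_0|\,dS\le C\big(\delta^2+\delta\sqrt{Ne}\big).$$

*In particular, if $\int_A|v|\,dS>0$, then $\int_A|u_N|\,dS\le\frac12\int_A|u_0|\,dS$ is possible only if $Ne\ge c>0$.*

(2) *Let $S$ be strict. For rule J with the local reading, any $\alpha\le\alpha_0$ and any $\theta\in(0,1]$, all iterates lie in $\mathcal N_\eta$, and $\int_A|u_N-u_0|\,dS\le C\delta^2$ for all $N$.*

(3) *Let $S$ be strict. For rule LT, Theorem 3.2 applies with every $T<\infty$ after finitely many runs are discarded. Every limit satisfies*

$$\int_A[u(t)-u_0]_+\,dS\le C\delta^2\ \text{ if }\hat\varepsilon\ne\varepsilon_+,\qquad\int_A[u_0-u(t)]_+\,dS\le C\delta^2\ \text{ if }\hat\varepsilon\ne\varepsilon_- .$$

*Proof.* We first show that

$$G[E(\delta v)]-G[E_S]\le C\delta^2.\tag{4.7}$$

Let $\Phi=\Phi_{\delta v}$ be the diffeomorphism (A.1) of the Appendix. Define $D^\delta$ by $D^\delta\circ\Phi=(\nabla\Phi)D_{E_S}/\det\nabla\Phi$. Then $(\nabla\cdot D^\delta)\circ\Phi=(\nabla\cdot D_{E_S})/\det\nabla\Phi$. Since $D_{E_S}$ and its divergence are bounded, a change of variables shows that $P(E(\delta v))+J_{E(\delta v)}[D^\delta]$ is smooth in $\delta$ near $0$. This function is at least $G[E(\delta v)]\ge G[E_S]$, with equality at $\delta=0$. Its derivative at $0$ therefore vanishes, and (4.7) follows.

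(1) By (4.7) we have $W\le C\delta^2$ in Theorem 4.2. Halving the error requires $\int_A|u_N-u_0|\,dS\ge\frac\delta2\int_A|v|\,dS$, which gives the last assertion.

(2) Let $C_1$ be the uniform bound on $\|u_k\|_{C^{1,1/2}}$ from Lemma 2.2. By interpolation there is $\eta_1>0$ such that $\|u\|_{C^{1,1/2}}\le C_1$ and $\|u\|_{L^1}\le2\eta_1$ imply $u\in\mathcal N_\eta$. The set

$$K=\{u:\|u\|_{C^{1,1/2}}\le C_1,\ \eta_1\le\|u\|_{L^1}\le2\eta_1\}$$

is compact in $C^{1,1/4}$. Hence $G\ge G[E_S]+c_1$ on $K$ for some $c_1>0$. Take $\delta$ so small that $\|u_0\|_{L^1}<\eta_1$ and $G[E_0]<G[E_S]+c_1$.

By Lemma 2.2, the iterates stay in $\mathcal N_\eta$ as long as $\|u_k\|_{L^1}<\eta_1$. If $\alpha_0$ is small, (2.9) shows that the first iterate with $\|u_k\|_{L^1}\ge\eta_1$ lies in $K$. On the other hand, by (2.7) and Lemma 4.1(1), the run is a min-min descent with $e=0$. Thus $G[E_k]\le G[E_0]$, and $K$ is never reached. Now apply (1).

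(3) Suppose that, along a subsequence of runs, the time of the first iterate in $K$ tends to $T'<\infty$. Theorem 3.2 and (3.6) apply on every shorter interval. By (2.9) and the continuity of $G$, the energy of that first iterate is at most $G[E_0]+o(1)$. This contradicts the choice of $\delta$, so Theorem 3.2 applies for every $T$.

By (3.6) and (4.7), the space-time integral of $R_+[V]_++R_-[-V]_+$ is at most $C\delta^2$. By Lemmas 2.1 and 3.1, over $A$ we have $R_+\ge c>0$ if $\hat\varepsilon\ne\varepsilon_+$, and $R_-\ge c>0$ if $\hat\varepsilon\ne\varepsilon_-$. Integrating $u_t$ in time completes the proof. □

### 4.2 The max-min iteration

For the max-min rule the two one-sided forces are in the opposite order. The boundary is then pushed away from its current position rather than held there.

**Proposition 4.4.** *Consider rule PB with the local reading, for any $\alpha>0$ and $\theta\in(0,1]$. Suppose that $E_k=E(u_k)$ with $u_k\in\mathcal N_{\eta_0}$ for all $k$, and that $u_k\to u$ in $C^{1,1/4}(S)$. Then $q\equiv0$ on $\Gamma(u)$.*

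*Proof.* Let $E=E(u)$, and let $d$ be its signed distance function. By Lemma 2.1, the states $U_{E_k}$ are uniformly bounded, and by its proof they converge to $U_E$ off $\Gamma(u)$. By (2.6), the same holds for $U_k$. At every point $x$ with a unique nearest point on $\Gamma(u)$, and so almost everywhere, $\nu_k(x)$ tends to the normal $\nu(x)$ at that point. Hence $w_k\to w=\mathcal F_{\rm PB}(U_E,\nu)$ in $L^1$. Also $d_k\to d$ uniformly and $P(E_k)\to P(E)$.

It follows that $E$ minimizes $E'\mapsto P(E')+\int_{E'}(d/\alpha+w)\,dx$. Compare $E$ with $E(u+t\psi)$ and with $E(u-t\psi)$, where $\psi\ge0$ is smooth, and add the two inequalities. The terms from $P$ and $d$ add up to $O(t^2)$. Dividing by $t$ and letting $t\downarrow0$ gives $w^+\ge w^-$ on $\Gamma(u)$. By Lemma 3.1, this forces $q=0$. □

### 4.3 Convergence of the mixed scheme

Let $S$ be an equilibrium, so that $H_S+F_S=0$. Let $L$ be the derivative of $u\mapsto H_u+F_u$ at $u=0$. By Lemma 2.1, $L=-\Delta_S+L_1$, where $L_1:C^{1,1/4}(S)\to C(S)$ is bounded. We call $S$ *linearly stable* if all eigenvalues of $L$ have positive real part. This holds if the second variation $\int_SvLv\,dS$ is positive definite.

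**Theorem 4.5.** *Let $S$ be a linearly stable equilibrium. There are $\tau_0,\delta_0,c,C>0$ with the following property. For rule M with either reading, if $\alpha/\theta\le\tau_0$ and $\|u_0\|_{C^2}\le\delta_0$, then $E_k=E(u_k)$ for all $k$, and*

$$\|u_k\|\le Ce^{-ck\alpha}\|u_0\|_{C^2}.$$

*Proof.* Fix $\eta$ as in Lemma 2.2, and let $\tau\le\min(\alpha_0,1/4)$. Define

$$M_k=\max\Big\{e^{-k\alpha}\|u_0\|_{C^2},\ \max_{j\le k}e^{-(k-j)\alpha}\|u_j\|\Big\}.$$

Then $M_j\le e^{(k-j)\alpha}M_k$ for $0\le j\le k$. The estimates in Steps 1 and 2 hold as long as the preceding iterates lie in $\mathcal N_\eta$.

*Step 1. The error in the force.* The function $\mathcal F_{\rm M}$ is locally Lipschitz. By Lemma 3.1, with $\nu=\nu_{u_{k+1}}(y)$ it equals $F_{u_{k+1}}(y)$ on the whole segment between the traces $U^\pm_{u_{k+1}}(y)$. As $x\to(y,u_{k+1}(y))$, the reading point and $\pi_k(x)$ come within $\|u_{k+1}-u_k\|+o(1)$ of that point.

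Apply (2.4) with $u=u_{k+1}$ and $u'=u_{k-i}$ to each term of (2.6), and with $u'=u_k$ to the normal. We have $\|u_{k-i}\|\le e^{(i+1)\alpha}M_{k+1}$ and $(1-\theta)e^{2\alpha}\le e^{-\theta/2}$. Summing over $i$ gives

$$\|\tilde w_k-F_{u_{k+1}}\|_{L^\infty}\le C\big(\ell_k+M_{k+1}^{5/4}\big),\tag{4.8}$$

where

$$\ell_k=\|u_{k+1}-u_k\|+\sum_{i\ge0}\theta(1-\theta)^i\|u_{k+1}-u_{k-i}\|\le CM_{k+1}.$$

Since $|H_S+F_{u_{k+1}}|=|F_{u_{k+1}}-F_S|\le C\|u_{k+1}\|$, it follows that $Q_k\le CM_k$ in Lemma 2.2. Therefore

$$\|\hat u\|_{\mathbb W(k\alpha-1,k\alpha)}\le CM_k,\qquad\|u_k-u_j\|\le CM_k((k-j)\alpha)^\gamma e^{(k-j)\alpha}\quad(j\le k).\tag{4.9}$$

For $(k-j)\alpha>1$, the second bound comes from the definition of $M_k$. Inserting it into $\ell_k$ gives $\ell_k\le C\tau^\gamma M_{k+1}$. Thus (4.8) improves to

$$\|\tilde w_k-F_{u_{k+1}}\|_{L^\infty}\le C\big(\tau^\gamma+M_{k+1}^{1/4}\big)M_{k+1}.\tag{4.10}$$

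*Step 2. A growth bound.* By (4.9), $M_k\le M_j+CM_k((k-j)\alpha)^\gamma$ for $0\le(k-j)\alpha\le1$. So $M_k\le2M_j$ whenever $(k-j)\alpha$ is below a fixed threshold. For small $\tau_0$, iteration gives

$$M_k\le C_2e^{C_2(k-j)\alpha}M_j\qquad(0\le j\le k).\tag{4.11}$$

*Step 3. Contraction.* By interpolation, $L_1$ is $\Delta_S$-bounded on $L^{10}(S)$ with relative bound zero. Hence $-L$, with domain $W^{2,10}(S)$, generates an analytic semigroup and has compact resolvent. Linear stability then gives $\lambda>0$ with $\|e^{-tL}v\|\le C_3e^{-\lambda t}\|v\|$ for $t\ge1$; see [22, Chapter 2]. Enlarge $C_3$ so that $C_3e^{-\lambda}\ge\max(1,C_2e^{C_2})$. Fix $T$ so large that

$$C_3e^{-(T-t)}e^{-\lambda t}\le\tfrac14\qquad(0\le t\le T),$$

and let $n_\alpha=\lceil T/\alpha\rceil$.

We claim that there are $\delta_1,\tau_0>0$ such that $M_{j+n_\alpha}\le M_j/2$ whenever $\tau\le\tau_0$, $M_j\le\delta_1$, and the iterates up to index $j$ lie in $\mathcal N_\eta$. For small $\delta_1$, (4.11) keeps the iterates in $\mathcal N_\eta$ for a further time $T+2$. It also settles the case $M_j=0$.

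If the claim fails, there are counterexamples with $\tau\to0$ and $0<M_j\to0$. By (4.9) and (4.11), the functions $\hat u(j\alpha+\cdot)/M_j$ are bounded in $\mathbb W(0,T+1)$. A subsequence converges weakly in this space, and strongly in $C([0,T+1];C^{1,1/4})$, to some $v$ with $\|v(0)\|\le1$. The piecewise constant interpolants are bounded in $L^{10}(0,T+1;W^{2,10})$ and have the same limit.

Divide (2.8) by $M_j$. We have $m_k\to1$ uniformly. By (4.10), $(\tilde w_k-F_{u_{k+1}})/M_j\to0$ uniformly. Moreover,

$$\|H_u+F_u-Lu\|_{L^{10}}=o(1)\,\|u\|_{W^{2,10}}\qquad\text{as }\|u\|\to0 .$$

Hence $v_t+Lv=0$, and so $v(t)=e^{-tL}v(0)$. Using (4.11) for $t\le1$, we get $\|v(t)\|\le C_3e^{-\lambda t}$ on $[0,T]$. Therefore

$$\limsup\frac{M_{j+n_\alpha}}{M_j}\le\max\Big\{e^{-T},\ \max_{0\le t\le T}e^{-(T-t)}\|v(t)\|\Big\}\le\frac14 .$$

This contradiction proves the claim.

Finally, $M_0\le C\|u_0\|_{C^2}$. Iterating the claim, and using (4.11) at the intermediate indices, completes the proof. □

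The condition on the solver is only $\theta\ge\alpha/\tau_0$. The fraction of the field error removed per boundary update may therefore tend to zero with the step size.

## Appendix

*Proof of Lemma 2.1.* Let $\zeta$ be a smooth cutoff function that equals $1$ near $0$ and has small support. Define

$$\Phi_u(y,z)=(y,\ z+\zeta(z)u(y)),\tag{A.1}$$

extended by the identity. For small $\|u\|$ this is a $C^{1,1/4}$ diffeomorphism of $\Omega$ that maps $E_S$ onto $E(u)$. Put $\omega_u=\det\nabla\Phi_u$. The equation for $\hat\phi=\phi_{E(u)}\circ\Phi_u$ is

$$-\nabla\cdot\big(\varepsilon_{E_S}\omega_u(\nabla\Phi_u)^{-1}(\nabla\Phi_u)^{-T}\nabla\hat\phi\big)+\omega_u\,b_{E_S}'(\hat\phi)=\omega_u\,f\circ\Phi_u,\qquad\hat\phi=g\ \text{ on }\partial\Omega .$$

Let $\mathcal X$ be the space of continuous functions on $\overline\Omega$ that are $C^{1,1/4}$ up to the boundary on each side of $S$. We use two facts from the Schauder theory of transmission problems with a fixed smooth interface [12, 18].

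- The potential $\phi_{E_S}$ is smooth up to the boundary on each side.
- Let $a\ge0$ and $g_0$ be bounded, and let $\mathbf g$ be $C^{1/4}$ on each side. Then the solution in $H_0^1$ of $-\nabla\cdot\varepsilon_{E_S}\nabla\psi+a\psi=\nabla\cdot\mathbf g+g_0$ lies in $\mathcal X$, with norm controlled by the norms of $\mathbf g$ and $g_0$.

Take $a=b''_{E_S}(\phi_{E_S})$. The implicit function theorem gives a $C^1$ branch of solutions $u\mapsto\hat\phi\in\mathcal X$. By uniqueness of weak solutions, this branch is $\phi_{E(u)}\circ\Phi_u$.

Hence $\hat U_u=U_{E(u)}\circ\Phi_u$ depends in a $C^1$ way on $u$, in the piecewise $C^{1/4}$ norm. This proves the first assertions. To prove (2.4), write $x=\Phi_{u'}(\hat x)$, so that $|\hat x-y|\le C\ell$. On each side of $S$, the function $\hat U_{u'}$ is the sum of the Lipschitz function $\hat U_0$ and a function of $C^{1/4}$ norm at most $C\|u'\|$. Thus

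$$|\hat U_{u'}(\hat x)-U^\pm_{u'}(y)|\le C\big(\ell+\|u'\|\ell^{1/4}\big).$$

Also $|U_{u'}^\pm(y)-U_u^\pm(y)|\le C\|u'-u\|$. The bound for the normals follows in the same way, since $\nu_u(y)$ is a smooth function of $(y,u,\nabla u)$. □

*Proof of Lemma 2.2.* By Lemma 2.1 and (2.6), $|w_k|\le\Lambda$ for $k<N$, with $\Lambda$ independent of $\eta$, $\alpha$ and $\theta$. This is the only property of $w_k$ that we use. Fix $0\le k<N$ and write $E'=E_{k+1}$.

*Step 1. The boundary moves by $O(\alpha^{5/8})$.* Mollifying $u_k$ at the scale $\sqrt\alpha$ gives $\tilde u$ with

$$\|\tilde u-u_k\|_{L^\infty}\le C\alpha^{5/8},\qquad\|\tilde u\|_{C^1}\le C\eta,\qquad\|\tilde u\|_{C^2}\le C\alpha^{-3/8}.$$

Let $Y$ be the unit normal field of the surfaces $z=\tilde u(y)+\text{const}$, multiplied by $\zeta(z)$, where $0\le\zeta\le1$. Then $|Y|\le1$ and $|\nabla\cdot Y|\le C\alpha^{-3/8}$.

Let $A^\pm=E(\tilde u\pm C_4\alpha^{5/8})$. Since $Y$ is the normal on $\partial A^+$, submodularity of the perimeter and the divergence theorem give

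$$P(E')-P(E'\cap A^+)\ge P(E'\cup A^+)-P(A^+)\ge\int_{E'\setminus A^+}\nabla\cdot Y\,dx .$$

Comparing $E'$ with $E'\cap A^+$ in (2.5), we find

$$\int_{E'\setminus A^+}\Big(\nabla\cdot Y+\frac{d_k}{\alpha}+w_k\Big)dx\le0 .$$

For large $C_4$ the integrand is positive outside $A^+$. So $E'\subset A^+$ up to a null set. Comparison with $E'\cup A^-$ gives $A^-\subset E'$ in the same way.

*Step 2. The new boundary is a graph.* Within distance $3\sqrt\alpha$ of $\Gamma_k$ we have $|d_k/\alpha+w_k|\le C/\sqrt\alpha$. Dilate by $1/\sqrt\alpha$ about any point of $\partial E'$. In the unit ball, the dilated set is a $(\Lambda',r_0)$-minimizer of the perimeter, with $\Lambda'$ and $r_0$ independent of $\alpha$.

By Step 1, as $\alpha\to0$ its distance in $L^1$ from the half-space with normal $\nu_k$ tends to zero, uniformly. When such minimizers converge to a half-space, their boundaries are eventually $C^{1,1/4}$ surfaces near the center, and their normals converge [23, Chapter 26]. So, for small $\alpha$, the boundary $\partial E'$ is a $C^{1,1/4}$ surface whose normal differs from $\nu_k$ by $o(1)$.

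Each segment $z\mapsto(y,z)$ starts inside $E'$, ends outside, and can cross $\partial E'$ only outward. It therefore crosses exactly once. Thus $E'=E(u_{k+1})$ with $\|u_{k+1}-u_k\|_{C^1}=o(1)$.

*Step 3. The Euler–Lagrange equation.* The bulk integrand in (2.5) is bounded, so $\Gamma(u_{k+1})$ has bounded distributional mean curvature. Elliptic regularity gives $u_{k+1}\in W^{2,10}(S)$.

Set $\tilde w_k=-H_{u_{k+1}}-d_k(\cdot,u_{k+1})/\alpha$. Compare with $u_{k+1}\pm t\psi$ for $\psi\ge0$, let $t\downarrow0$, and use Fatou's lemma. For almost every $y$ this gives

$$\liminf_{z\uparrow u_{k+1}(y)}w_k(y,z)\le\tilde w_k(y)\le\limsup_{z\downarrow u_{k+1}(y)}w_k(y,z).$$

The surface $\Gamma_k$ is uniformly $C^{1,1/4}$, and $|u_{k+1}-u_k|\le C\alpha^{5/8}$. Hence $d_k(\cdot,u_{k+1})=m_k(u_{k+1}-u_k)$ with $m_k=\nu_{u_k}\cdot n+o(1)$. This proves (1).

*Step 4. Parabolic estimates.* We can write

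$$-H_u=a^{ij}(y,u,\nabla u)\nabla_{ij}u+h(y,u,\nabla u),$$

with smooth coefficients. Here $a^{ij}(y,0,0)$ is the inverse metric of $S$, and $h(y,0,0)=-H_S$. Write $\partial u_j=(u_j-u_{j-1})/\alpha$, and fix $0\le k\le N$. For $0\le(k-j)\alpha\le4$, equation (2.8) gives

$$|\partial u_j-\Delta_Su_j|\le(C\eta+o(1))\big(|\partial u_j|+|\nabla^2u_j|\big)+CQ_k .\tag{A.2}$$

For $j\le0$ this holds because $u_j=u_0$.

Let $\chi(t)$ equal $0$ for $t\le k\alpha-3$, equal $1$ for $t\ge k\alpha-2$, and be linear in between. For $v_j=\chi(j\alpha)u_j$, the inequality (A.2) yields

$$|\partial v_j-\Delta_Sv_j+v_j|\le(C\eta+o(1))\big(|\partial v_j|+|\nabla^2v_j|\big)+CQ_k .$$

We now use discrete maximal regularity [17, Theorem 3.1]. If an operator $\mathcal A$ on $L^{10}(S)$ has maximal $L^{10}$-regularity, then the solution of $\partial v_j=\mathcal Av_j+g_j$ with zero initial value satisfies

$$\|\partial v\|_{\ell^{10}(L^{10})}+\|\mathcal Av\|_{\ell^{10}(L^{10})}\le C\|g\|_{\ell^{10}(L^{10})},$$

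with $C$ independent of $\alpha$ and of the number of steps. Take $\mathcal A=\Delta_S-1$. For small $\eta$ and $\alpha_0$, the first term on the right of the inequality for $v_j$ can be absorbed. This gives $\|\hat u\|_{\mathbb W(k\alpha-1,k\alpha)}\le CQ_k$.

On a two-dimensional surface, $\mathbb W$ embeds into the continuous functions of time with values in $W^{9/5,10}(S)\subset C^{1,1/2}(S)$. It also embeds into the $9/10$-Hölder functions of time with values in $L^{10}(S)$. Interpolating between these gives the rest of (2.9).

Finally, $Q_k\le C$ because $|\tilde w_j|\le\Lambda$. Hence $\|u_N-u_{N-1}\|\le C\alpha^\gamma$, and $u_N\in\mathcal N_{2\eta}$ for small $\alpha_0$. □
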